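# Active Online Regression with Hidden Domains and Hidden Noise Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with few labels should spend them where labels are noisy. We ask whether it can do so when the data come from hidden domains, so that it has no known groups within which to estimate a variance. For online linear regression with $B\ge\tilde\Omega(d)$ labels, the answer depends on the symmetry of the noise. Under symmetric noise, an efficient algorithm has regret $\tilde O((\sum_u\eta_u\sqrt{d_uT_u})^2/B+d)$, where domain $u$ has dimension $d_u$, duration $T_u$ and noise level $\eta_u$. This is the minimax rate of a learner that is told all the domains and noise levels. The algorithm even attains the rate of Neyman allocation over *individual examples*, with $T$ unrelated unknown variances. Without symmetry, both guarantees are impossible. A second algorithm then attains the domain-level rate plus $\tilde O((\sum_u d_u^{2/3}T_u^{1/3})^3/B^2)$, and we show that this term is necessary even when the domains are revealed.

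## 1 Introduction

Topics in a data stream differ in how reliable their labels are. Ratings of a household product may be nearly determined by the review text, while ratings of a film are not. Survey sampling has a classical prescription for this situation: sample each stratum at a rate proportional to its standard deviation (Neyman, 1934). Following it requires knowing the strata and learning their variances.

Chen, Luo, Ma and Zhang (2021) showed that an online learner can exploit strata that it never identifies. In their model, the inputs split into interleaved hidden domains, and the $T_u$ inputs of domain $u$ span $d_u$ dimensions. With $B$ labels and noise level at most one, their algorithm QuFUR has regret
$$\tilde O\Big(\big(\textstyle\sum_u\sqrt{d_uT_u}\big)^2/B\Big).\tag{1}$$
Dimensions and durations are properties of the unlabeled inputs, and QuFUR's queries do not depend on any label.

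We ask whether a learner can also adapt to the *noise levels* of the hidden domains. These can be learned only by spending labels. Moreover, the subspaces may overlap and no input need occur twice, so it is unclear which residuals should be pooled.

Our main result (Theorem 1) is that, for symmetric noise, adaptation costs only logarithmic factors. Let $\sigma_t$ be the standard deviation of the $t$-th label and $\tau_t$ the online leverage score of the $t$-th input. For $B\ge\tilde\Omega(d)$, our algorithm has expected regret
$$\tilde O\Big(\big(\textstyle\sum_t\sigma_t\sqrt{\tau_t}\big)^2/B+d\Big)\ \le\ \tilde O\Big(\big(\sum_u\eta_u\sqrt{d_uT_u}\big)^2/B+d\Big),\tag{2}$$
simultaneously for all partitions into domains. Nothing ties the $\sigma_t$ to the inputs or to each other. The right-hand side is minimax optimal even for learners that know the domains and their noise levels (Theorem 2).

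For example, take $d$ one-dimensional domains of equal duration, one with noise level $1$ and the rest with noise level $1/d$. Then (1) is $\tilde O(dT/B)$, while (2) is $\tilde O(T/(dB)+d)$.

We then determine what changes for general sub-Gaussian noise. Querying in proportion to a sandwich variance estimate attains the right-hand side of (2), plus a term of order $1/B^2$ (Theorem 3). That term is necessary (Theorem 4). The left-hand side of (2) becomes unattainable even if that term is allowed (Theorem 5).

## 2 Related works

**Active online learning.** Label-efficient prediction was studied by Cesa-Bianchi et al. (2005). The closest work to ours is Chen et al. (2021), whose model and subsequence log-determinant argument we use. Van der Hoeven et al. (2022) set query rates from the cumulative variability of the predictions. Chen, Li and Sun (2022) maintain relative-error regression solutions in a stream. These works do not allocate labels by domain-specific noise.

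**Unknown variances, known groups.** Adaptive allocation has been studied for finitely many arms (Antos et al., 2010; Aznag et al., 2026), for separate linear models (Riquelme et al., 2017), and for covariates that can be resampled (Fontaine et al., 2021). Carpentier and Munos (2012) prove lower bounds on its cost in stratified sampling. Sabato and Munos (2014) approach the oracle risk of batch regression on a supplied partition. Several of these results have sharp leading constants, which ours do not, but all of them observe group membership.

**Models of the variance.** Chaudhuri et al. (2017) and Weltz et al. (2023) replace groups by a parametric dependence of the variance on the input. Unstructured noise levels have been studied in passive regression (d'Orsi et al., 2021; Compton and Schramm, 2026). To our knowledge, no earlier active regression algorithm attains Neyman-type rates with neither groups nor a variance model.

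**Techniques.** Our predictor is that of Vovk (2001) and Azoury and Warmuth (2001), run on augmented inverse-probability labels as in Zrnic and Candès (2024). Root-leverage sampling appears in Ma et al. (2020), residual clipping in Huber (1964), and the sandwich estimate in White (1980). Our barrier is inspired by Batson et al. (2012) and Cohen et al. (2016). The main new step is to impose a barrier on the *clipped examples*, which controls both the clipping bias and the number of queries.

## 3 Setup and Preliminaries

### 3.1 Setup

**Protocol.** An oblivious adversary fixes nonzero inputs $x_1,\dots,x_T\in\mathbb R^d$ with $\|x_t\|\le1$, a vector $\theta^*$ with $\|\theta^*\|\le C$, and $T$ noise distributions. The labels are $y_t=\mu_t+\xi_t$, where $\mu_t=\langle\theta^*,x_t\rangle\in[-1,1]$. The $\xi_t$ are independent, with mean zero and standard deviations $\sigma_t\le1$. A larger known bound on the noise is handled by rescaling the labels.

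In round $t$, the learner sees $x_t$, predicts $\hat y_t$, and chooses whether to query $y_t$. It may make at most $B$ queries. Its regret is $R=\sum_t(\hat y_t-\mu_t)^2$. It knows $T\ge2$, $B$ and $C\ge1$, and we assume $d\le B\le T$.

**Domains.** Let $I_1,\dots,I_m$ be any partition of $[T]$. Put $T_u=|I_u|$, $d_u=\dim\operatorname{span}\{x_t:t\in I_u\}$ and $\eta_u^2=T_u^{-1}\sum_{t\in I_u}\sigma_t^2$. Define
$$S=\sum_u\eta_u\sqrt{d_uT_u},\qquad U=\sum_ud_u^{2/3}T_u^{1/3}.$$

**Leverage.** Let $A_0=I/C^2$, $A_t=A_{t-1}+x_tx_t^\top$ and $\tau_t=x_t^\top A_t^{-1}x_t\in(0,1)$. These use all inputs, queried or not. Define
$$\Lambda=\sum_t\tau_t,\qquad S_*=\sum_t\sigma_t\sqrt{\tau_t},\qquad U_*=\sum_t\tau_t^{2/3}.$$
Lemma 1 in the appendix gives $\sum_{t\in I_u}\tau_t\le d_u\ln(1+C^2T)$. By Hölder's inequality, every partition therefore satisfies
$$\Lambda=\tilde O(d),\qquad S_*=\tilde O(S),\qquad U_*=\tilde O(U).\tag{3}$$

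**Notation.** We write $\operatorname{clip}_c$ for projection onto $[-c,c]$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log(CT)$, and $c_0$ is a sufficiently large absolute constant.

### 3.2 A common predictor and the oracle baseline

Both of our algorithms predict
$$\hat y_t=\operatorname{clip}_1\Big(x_t^\top A_t^{-1}\sum_{s<t}\tilde y_sx_s\Big).\tag{4}$$
They then choose a probability $p_t$ and a threshold $c_t\in(0,\infty]$, draw $q_t\sim\mathrm{Bernoulli}(p_t)$, and query if $q_t=1$. With residual $r_t=y_t-\hat y_t$, the pseudo-label is
$$\tilde y_t=\hat y_t+\frac{q_t}{p_t}\operatorname{clip}_{c_t}(r_t).\tag{5}$$
If a query would exceed the budget, the algorithm skips it and predicts zero from then on.

Without clipping, the label noise contributes $\sum_t\tau_t\sigma_t^2/p_t$ to the error bound for (4) in Lemma 3. An oracle that knows every $\sigma_t$ would choose $p_t\propto\sigma_t\sqrt{\tau_t}$. Ignoring the constraint $p_t\le1$, this gives the minimum value $S_*^2/B$. We call $S_*^2/B$ the *per-example Neyman rate*, and $S^2/B$ the *per-domain Neyman rate*.

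## 4 Symmetric noise: algorithm, analysis, and matching lower bound

### 4.1 Main algorithm: Clip and Promote

The algorithm estimates no variances. It keeps a ladder of levels, where higher levels query more often and clip less. Each level records the directions in which it has had to clip. Once these records fill a small fraction of the design in some direction, inputs in that direction are promoted to a higher level.

> **Algorithm 1: Clip and Promote**
>
> Set $L=\lceil\log_2 5T\rceil$, $K=32L^3$, $B'=B/(8L)$, $W_0=1$, and $H_0=\dots=H_{L-1}=0$. For $t=1,\dots,T$:
>
> 1. Predict by (4).
> 2. Let $\ell_t$ be the least $\ell<L$ with $x_t^\top(A_t-KH_\ell)^{-1}x_t\le2\tau_t$. If there is none, let $\ell_t=L$.
> 3. Set $w_t=2^{\ell_t}\tau_t$, $W_t=W_{t-1}+w_t$, and $p_t=\min\{1,\,4K\tau_t+B'w_t/W_t\}$.
> 4. If $\ell_t<L$ and $p_t<1$, set $c_t=2^{\ell_t}\sqrt{\tau_t}$. Otherwise set $c_t=\infty$.
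> 5. Draw $q_t$ and form (5). If $q_t=1$ and $|r_t|>c_t$, add $x_tx_t^\top/p_t$ to $H_{\ell_t}$.

**Theorem 1.** *Suppose each $\xi_t$ has the same law as $-\xi_t$, and $B\ge c_0L^7(1+\Lambda)$. Algorithm 1 makes at most $B$ queries, and*
$$\mathbb E R=O\big(L^7S_*^2/B+1+\Lambda\big).$$
*In particular, $\mathbb ER=\tilde O(S^2/B+d)$ for every partition into domains.*

The proof is in Appendix A.2.

**Why clipping is harmless.** Under symmetry, the bias of a clipped label is at most the current prediction error times twice the clipping probability. Step 2 keeps the clipped examples a small part of the design in every direction. As a result, the feedback from past errors to future errors is a contraction.

**Why promotion is cheap.** Each promotion is charged to clipping events one level below. By Markov's inequality, the expected charge to the noise of round $t$ is $O(K\sigma_t\sqrt{\tau_t})$, whatever its level.

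**Tails and running time.** The theorem needs only second moments. With rank-one updates of the inverses, a round takes $O(d^2\log T)$ time.

### 4.2 Lower bound

**Theorem 2.** *Fix $(d_u,T_u,\eta_u)_{u\le m}$ with $d_u\le T_u$, $\eta_u\in[0,1]$ and $\sum_ud_u\le d$. There is a stream with these domains, and noise $\mathcal N(0,\eta_u^2)$ on domain $u$, with the following property. Every learner, even one that knows the stream and the noise laws, has $\mathbb ER\ge S^2/(512B)$ for some $\theta^*\in[0,1]^d$.*

The proof is in Appendix B. The additive term in Theorem 1 is also needed, since the first input in each new orthogonal direction can force constant regret. Our optimality claim is minimax over streams with a given domain structure. On a particular stream where quiet and noisy examples share directions, known variances can permit smaller regret.

## 5 Extension to asymmetric noise

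### 5.1 Querying by the sandwich variance

Clipping skewed noise introduces a bias that does not vanish with the prediction error. Our second algorithm therefore uses unclipped pseudo-labels. It keeps QuFUR's principle of querying in proportion to uncertainty, but measures uncertainty from the observed residuals.

> **Algorithm 2: Sandwich Querying**
>
> Set $M=8+4\ln 8T$, $B'=B/(4\ln(3MT^2))$, $W_0=1$, and $G_0=0$. For $t=1,\dots,T$:
>
> 1. Predict by (4).
> 2. Set $w_t=x_t^\top A_t^{-1}G_{t-1}A_t^{-1}x_t+\tau_t+(W_{t-1}\tau_t^2/B')^{1/3}$.
> 3. Set $W_t=W_{t-1}+w_t$, $p_t=\min\{1,\,1/T+B'w_t/W_t\}$, and $c_t=\infty$.
> 4. Draw $q_t$ and form (5).
> 5. Set $G_t=G_{t-1}+g_tx_tx_t^\top$, where $g_t=q_t\min\{r_t^2,M\}/(p_tw_t)$.

The last summand of $w_t$ forces some exploration of directions that have looked noiseless so far. A round takes $O(d^2)$ time.

**Theorem 3.** *Suppose each $\xi_t$ is sub-Gaussian with variance proxy $1$, and $B\ge c_0d\log^3(CT)$. Algorithm 2 makes at most $B$ queries. For every partition into domains,*
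$$\mathbb ER=\tilde O\Big(\frac{S^2}B+\frac{U_*^3}{B^2}+1+\Lambda\Big)\le\tilde O\Big(\frac{S^2}B+\frac{U^3}{B^2}+d\Big).$$

The proof is in Appendix A.3. Here $S$ involves the true variances, which may be far below the proxy.

**Comparison with QuFUR.** The first term is at most (1). Hölder's inequality gives $U_*^3\le\Lambda(\sum_t\sqrt{\tau_t})^2$, so the second term is at most $\tilde O(d/B)$ times (1).

### 5.2 The price of asymmetry

Theorem 3 is weaker than Theorem 1 in two ways: it has an extra term, and it has $S$ in place of $S_*$. Both are unavoidable, as we prove in Appendix B. In the next two theorems, the learner may know the stream and the domains, but not the noise laws.

**Theorem 4.** *Let domain $u\in[d]$ consist of $T_u$ copies of the $u$-th standard basis vector. Let $a\ge1$ satisfy $\max_uT_u^{1/3}\le U/(512a)$. For every learner, there is an environment with labels in $\{0,1\}$ in which*
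$$\mathbb ER\ge a\,\frac{S^2}B+\frac1{2^{21}a}\cdot\frac{U^3}{B^2}.$$

Thus a bound with a polylogarithmic coefficient on $S^2/B$ must contain $U^3/B^2$, up to logarithms. With equal durations and $d\ge512$, we can take $a=d/512$ and let $T$ grow. This shows that dropping the second term costs a factor $\Omega(d)$ in the first.

**Theorem 5.** *Let $d=C=1$ and $x_t=1$ for all $t$, so that $U_*^3/B^2\le27T/B^2$. For every learner, there is an environment with labels in $\{-1,0,1\}$ in which*
$$\mathbb ER=\Omega\Big(B^{1/3}\cdot\frac{S_*^2}B+\frac T{B^{4/3}}\Big).$$

## 6 Conclusion

Neyman allocation is possible without knowing the strata. Under symmetric noise it is possible for individual examples. Under general noise it is possible for hidden domains, with a second-order cost that remains even if the domains are revealed.

Our bounds hold in expectation and for oblivious streams. We have not optimized their constants or logarithmic factors, which are large in Theorem 1. Reducing them, and extending the results to nonlinear classes, are left open.

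## A Proofs for upper bounds

### A.1 Common lemmas

Let $\mathbb E_t$ and $\mathbb P_t$ condition on rounds $1,\dots,t-1$. These rounds determine $\hat y_t,p_t,c_t,w_t$ and $W_t$. Define
$$e_t=\hat y_t-\mu_t,\qquad h_t=\mathbb E_t\tilde y_t-\mu_t,\qquad\zeta_t=\tilde y_t-\mathbb E_t\tilde y_t.$$
Then $|e_t|\le2$, $r_t=\xi_t-e_t$ and $R=\|e\|^2$. Write $\rho=\sqrt{\mathbb ER}$ and $\|X\|_{L^2}=\sqrt{\mathbb EX^2}$. Let $\Gamma$ be the deterministic $T\times T$ matrix with $\Gamma_{ts}=x_t^\top A_t^{-1}x_s$ for $s<t$, and zeros elsewhere.

**Lemma 1.**

*(a) For $n\ge0$, we have $\sum_{t>n}A_t^{-1}x_tx_t^\top A_t^{-1}\preceq A_n^{-1}$. In particular, $\sum_t\Gamma_{ts}^2\le\tau_s$.*

*(b) Suppose $\{x_t\}_{t\in J}$ spans at most $k$ dimensions, $a_t\ge0$, and $N_t\succeq A_0+\sum_{s\in J,\,s<t}a_sx_sx_s^\top$. Then*
$$\sum_{t\in J}\ln(1+a_tx_t^\top N_t^{-1}x_t)\le k\ln\Big(1+C^2\sum_{t\in J}a_t\|x_t\|^2\Big).$$
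*In particular, $\sum_{t\in J}\tau_t\le k\ln(1+C^2T)$.*

*Proof.* (a) By Sherman–Morrison, the $t$-th summand equals $(1-\tau_t)(A_{t-1}^{-1}-A_t^{-1})$. Drop the factor $1-\tau_t$ and telescope.

(b) Replacing $N_t$ by its lower bound can only increase each term. The sum then telescopes to $\ln\det(I+C^2\sum_Ja_tx_tx_t^\top)$, and at most $k$ eigenvalues of this matrix differ from $1$. For the last claim, take $a_t=1$ and $N_t=A_{t-1}$. The summand is then $-\ln(1-\tau_t)\ge\tau_t$. ∎

**Lemma 2.** *Suppose that, when run without the budget cap, an algorithm always has $\sum_tp_t\le B/2$. If $B\ge6\ln T$, the cap adds at most $4$ to $\mathbb ER$.*

*Proof.* The product $\prod_t2^{q_t}/(1+p_t)$ has mean one. Hence $\mathbb P(\sum_tq_t>B)\le e^{B/2}2^{-B}\le e^{-B/6}\le1/T$. Outside this event the two runs agree, and $R\le4T$ always. ∎

From now on we analyze the uncapped algorithms.

**Lemma 3.** *We have $\|e\|\le1+\sqrt\Lambda+\|\Gamma h\|+\|\Gamma\zeta\|$, and $\mathbb E\|\Gamma\zeta\|^2\le\mathbb E\sum_t\tau_t\zeta_t^2$.*

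*Proof.* Since $\sum_{s<t}\mu_sx_s=(A_t-x_tx_t^\top-A_0)\theta^*$, the error vector of (4) before clipping is $b+\Gamma h+\Gamma\zeta$, where
$$b_t=-\tau_t\mu_t-x_t^\top A_t^{-1}A_0\theta^*.$$
Clipping to $[-1,1]$ does not increase any error. Lemma 1(a) with $n=0$ gives $\|b\|\le\sqrt\Lambda+(\theta^{*\top}A_0\theta^*)^{1/2}\le\sqrt\Lambda+1$.

The $\zeta_s$ are martingale differences, so $\mathbb E\|\Gamma\zeta\|^2=\sum_{s,t}\Gamma_{ts}^2\,\mathbb E\zeta_s^2$. Lemma 1(a) gives the second claim. ∎

### A.2 Proof of Theorem 1

Let $\chi_t=q_t\mathbf 1\{|r_t|>c_t\}$ and $\pi_t=\mathbb P_t(|r_t|>c_t)$, so that $\mathbb E_t\chi_t=p_t\pi_t$. Whenever $p_t<1$, and in particular whenever $c_t<\infty$,
$$p_t\ge4K\tau_t\qquad\text{and}\qquad w_t/p_t\le W_t/B'.\tag{6}$$

The first lemma charges promotions to clipping events.

**Lemma 4.** *At all times, $KH_\ell\prec A_t$ for every $\ell<L$. Moreover,*
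$$W_T\le1+\Lambda+6K\sum_t\chi_tw_t/p_t.$$

*Proof.* Fix $\ell$, and let $\nu_t=x_t^\top(A_t-KH_\ell)^{-1}x_t$, evaluated at step 2. The arrival of an input preserves $A-KH_\ell\succ0$. An update of $H_\ell$ has $K\nu_t/p_t\le2K\tau_t/p_t\le1/2$ by (6), so it also preserves this property. In particular, $\tau_t\le\nu_t<1$.

Consider the potential $\phi=\ln\det A-\ln\det(A-KH_\ell)$. It starts at zero and is always nonnegative. It changes in two ways:

- The arrival of $x_t$ changes $\phi$ by $\ln\frac{1-\nu_t}{1-\tau_t}\le\tau_t-\nu_t$. This is at most $0$, and at most $-\tau_t$ if $\ell_t>\ell$.
- An update of $H_\ell$ increases $\phi$ by $-\ln(1-K\nu_t/p_t)\le\frac32K\nu_t/p_t\le3K\tau_t/p_t$.

Therefore
$$\sum_{t:\,\ell_t=\ell+1}\tau_t\le3K\sum_{t:\,\ell_t=\ell}\chi_t\tau_t/p_t.$$
Multiply by $2^{\ell+1}$ and sum over $\ell<L$. The rounds at level zero add at most $\Lambda$ to $W_T$. ∎

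The second lemma shows that the clipping bias is a contraction.

**Lemma 5.** *With probability at least $1-1/T$, we have $\|\Gamma h\|\le\|e\|/2$.*

*Proof.* **Step 1: the bias in one round.** If $c_t=\infty$, then $h_t=0$. Otherwise $h_t=f(e_t)$, where $f(v)=v+\mathbb E_t\operatorname{clip}_{c_t}(\xi_t-v)$. By symmetry, $f(0)=0$. The function $f$ is Lipschitz, with $f'(v)=\mathbb P_t(|\xi_t-v|>c_t)$ for almost every $v$.

For $|v|\le|e_t|$, we have $|\xi_t-v|\le\max\{|\xi_t-e_t|,|\xi_t+e_t|\}$. By symmetry, both entries of the maximum have the same conditional law. So $0\le f'(v)\le\min\{1,2\pi_t\}$, and thus $|h_t|\le\sqrt{2\pi_t}\,|e_t|$.

It therefore suffices to prove $\|\Gamma D\|_{\rm op}\le1/2$, where $D=\operatorname{diag}(\sqrt{2\pi_t})$.

**Step 2: clipping is rare in every direction.** Fix $n$. For $s\le n$, put
$$X_s=4K\frac{\chi_s}{p_s}A_n^{-1/2}x_sx_s^\top A_n^{-1/2}.$$
By (6), $0\preceq X_s\preceq I$. By Lemma 4, $\sum_{s\le n}X_s\preceq4LI$.

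Since $e^{-X_s}\preceq I-X_s/2$, we have $\ln\mathbb E_se^{-X_s}\preceq-\frac12\mathbb E_sX_s$. We use the following consequence of Lieb's theorem (Tropp, 2012, Corollary 3.3): for a fixed symmetric matrix $P$ and a random symmetric matrix $Y$,
$$\mathbb E\operatorname{tr}e^{P+Y}\le\operatorname{tr}e^{P+\ln\mathbb Ee^Y}.$$
Together with the monotonicity of $\operatorname{tr}\exp$, this shows that $\operatorname{tr}\exp\sum_{s\le j}(\frac12\mathbb E_sX_s-X_s)$ is a supermartingale in $j$, starting at $d$. By Markov's inequality, with probability at least $1-T^{-2}$,
$$\sum_{s\le n}\mathbb E_sX_s\preceq\big(8L+2\ln(dT^2)\big)I\preceq14LI.$$
Take a union bound over $n$. With probability at least $1-1/T$,
$$\sum_{s\le n}2\pi_sx_sx_s^\top\preceq\frac{7L}KA_n\preceq\frac{A_n}{4L^2}\qquad\text{for all }n.\tag{7}$$

**Step 3: from rectangles to the triangle.** Assume (7). For $s\le n<t$,
$$(\Gamma D)_{ts}=\big\langle A_n^{1/2}A_t^{-1}x_t,\ \sqrt{2\pi_s}\,A_n^{-1/2}x_s\big\rangle.$$
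So the block $\{t>n\}\times\{s\le n\}$ is a product of two matrices. Their norms are at most $1$ and $1/(2L)$, by Lemma 1(a) and (7) respectively.

Now use the standard dyadic decomposition. Assign each pair $s<t$ to the smallest dyadic interval containing both. The pairs assigned to one interval form a sub-block of a block as above. Intervals of equal length use disjoint rows and disjoint columns, so together they contribute norm at most $1/(2L)$. There are at most $L$ lengths, which gives $\|\Gamma D\|_{\rm op}\le1/2$. ∎

*Proof of Theorem 1.* Choose $c_0$ so that $B'\ge(48K)^2(1+\Lambda)$.

**Queries.** We have $W_T\le1+10T^2$, so $\sum_tw_t/W_t\le\ln W_T\le2L$. Hence $\sum_tp_t\le4K\Lambda+B/4\le B/2$, and Lemma 2 applies.

**Total weight.** Let $\omega=\|W_T\|_{L^2}$. Markov's inequality gives $\pi_t\le(\sigma_t+|e_t|)/c_t$. When $c_t<\infty$, we also have $w_t/c_t=\sqrt{\tau_t}$. Thus
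$$\sum_t\pi_tw_t\le S_*+\sqrt{\Lambda R}.$$
By (6), the martingale $\sum_t(\chi_t/p_t-\pi_t)w_t$ has second moment at most
$$\mathbb E\sum_{t:\,p_t<1}w_t^2/p_t\le\omega^2/B'.$$
Lemma 4 now gives $\omega\le1+\Lambda+6K(S_*+\sqrt\Lambda\rho+\omega/\sqrt{B'})$. Since $\sqrt{B'}\ge12K$,
$$\omega\le2(1+\Lambda)+12K(S_*+\sqrt\Lambda\,\rho).\tag{8}$$

**Variance.** We bound $\tau_t\mathbb E_t\zeta_t^2$ in three cases.

- If $p_t=1$, then $\zeta_t=\xi_t$, and it is at most $\tau_t$.
- If $p_t<1$ and $\ell_t<L$, it is at most $\tau_tc_t^2/p_t=w_t^2/p_t\le w_tW_T/B'$.
- If $p_t<1$ and $\ell_t=L$, then $\mathbb E_tr_t^2\le5$, and it is at most $5\tau_t/p_t\le5W_T/(2^LB')\le W_T/(TB')$.

Summing, and using $\sum_tw_t=W_T-1$, we get $\mathbb E\|\Gamma\zeta\|^2\le\Lambda+\omega^2/B'$.

**Regret.** On the event of Lemma 5, Lemma 3 gives $\|e\|\le2(1+\sqrt\Lambda+\|\Gamma\zeta\|)$. The complement contributes at most $4$ to $\mathbb ER$. With (8),
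$$\rho\le4+4\sqrt\Lambda+\frac{2\omega}{\sqrt{B'}}\le4+4\sqrt\Lambda+\sqrt{1+\Lambda}+\frac{24KS_*}{\sqrt{B'}}+\frac\rho2.$$
Rearrange and square, noting that $K^2/B'=O(L^7/B)$. The bound for partitions follows from (3). ∎

### A.3 Proof of Theorem 3

Let $F=2(1+M)\ln(1+MT^2(1+C^2T))$, which is $O(\log^2(CT))$. Choose $c_0$ so that $B'\ge72Fd$. Then $B'\ge\max\{2,1+\Lambda\}$ as well. Define
$$\kappa_t=\frac{w_t}{\tau_t}\ge1,\qquad z_t=g_t\tau_t=\frac{q_t\min\{r_t^2,M\}}{p_t\kappa_t},\qquad Z=\sum_tz_t.$$
Since $p_t\ge1/T$, we have $Z\le MT^2$.

The next lemma says that a low-dimensional set cannot accumulate much weighted noise while its sampling rate stays low.

**Lemma 6.** *On every run, for every $\kappa>0$ and every $J$ whose inputs span at most $k$ dimensions,*
$$\sum_{t\in J:\ \kappa_t\le\kappa}z_t\le Fk\kappa.$$

*Proof.* We first show that $p_t\kappa_t^2\ge1/2$. This is clear if $p_t=1$. Otherwise $B'w_t<W_t$, so $W_t\le2W_{t-1}$. The last summand of $w_t$ then gives
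$$p_t\kappa_t^2\ge\frac{B'w_t^3}{W_t\tau_t^2}\ge\frac{W_{t-1}}{W_t}\ge\frac12.$$
Consequently $z_t\le2M\kappa_t$.

We may assume $\kappa\ge1$, since the sum is otherwise empty. Put $N_t=A_t+G_{t-1}/\kappa$. If $\kappa_t\le\kappa$, Cauchy–Schwarz gives
$$\tau_t^2\le(x_t^\top N_t^{-1}x_t)(x_t^\top A_t^{-1}N_tA_t^{-1}x_t)\le(x_t^\top N_t^{-1}x_t)(\tau_t+w_t/\kappa)\le2\tau_t\,x_t^\top N_t^{-1}x_t.$$
With $a_t=g_t/\kappa$, we get $a_tx_t^\top N_t^{-1}x_t\ge z_t/(2\kappa)$. Since $z_t/(2\kappa)\le M$,
$$\ln(1+a_tx_t^\top N_t^{-1}x_t)\ge\frac{z_t}{2\kappa(1+M)}.$$
Also $\tau_t\ge\|x_t\|^2/(C^{-2}+T)$, so $C^2\sum_ta_t\|x_t\|^2\le(1+C^2T)Z$. Apply Lemma 1(b) to $\{t\in J:\kappa_t\le\kappa\}$. ∎

*Proof of Theorem 3.* **Total weight and queries.** By Lemma 1(a), the sandwich terms of the $w_t$ sum to $\sum_{s,t}g_s\Gamma_{ts}^2\le Z$. Therefore
$$W_T\le1+\Lambda+Z+(W_T/B')^{1/3}U_*.$$
By AM–GM, the last term is at most $\frac13W_T+\frac23\sqrt{U_*^3/B'}$. Hence
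$$W_T\le Y:=\tfrac32(1+\Lambda+Z)+\sqrt{U_*^3/B'}.\tag{9}$$
In particular, $W_T\le3MT^2$. So $\sum_tp_t\le1+B'\ln W_T\le B/2$, and Lemma 2 applies.

**Bounding $Z$.** Let $\hat V_u=\sum_{t\in I_u}q_t\xi_t^2/p_t$ and $\hat R=\sum_tq_te_t^2/p_t$. Their means are $\eta_u^2T_u$ and $\rho^2$.

Take any $\lambda_0,\dots,\lambda_m>0$. Apply Lemma 6 to $[T]$ with $\kappa=\lambda_0$, and to each $I_u$ with $\kappa=\lambda_u$. A round $t\in I_u$ covered by neither application has $z_t\le2(q_t/p_t)(\xi_t^2/\lambda_u+e_t^2/\lambda_0)$. Thus
$$Z\le Fd\lambda_0+\frac{2\hat R}{\lambda_0}+\sum_{u=1}^m\Big(Fd_u\lambda_u+\frac{2\hat V_u}{\lambda_u}\Big).$$
This holds on every run for all choices of the $\lambda$'s. Taking the infimum gives
$$Z\le\sqrt{8F}\Big(\sqrt{d\hat R}+\sum_u\sqrt{d_u\hat V_u}\Big).$$
By Minkowski's inequality,
$$\|Z\|_{L^2}\le\sqrt{8F}\,(\sqrt d\,\rho+S).\tag{10}$$

**Variance.** Rounds with $p_t=1$ contribute at most $\Lambda$ to $\mathbb E\sum_t\tau_t\zeta_t^2$. For the other rounds, we use $r_t^2\le2\xi_t^2+8$ and $\mathbb P(\xi_t^2>v)\le2e^{-v/2}$, which give $\mathbb E_t(r_t^2-M)_+\le1/T$. So when $p_t<1$,
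$$\tau_t\mathbb E_t\zeta_t^2\le\frac{\tau_t}{p_t}\mathbb E_tr_t^2\le\frac{w_t}{p_t}\Big(\mathbb E_tz_t+\frac1T\Big)\le\mathbb E_t\Big[\frac{W_t}{B'}\Big(z_t+\frac1T\Big)\Big].$$
Hence $\mathbb E\|\Gamma\zeta\|^2\le\Lambda+\mathbb E[W_T(Z+1)]/B'\le\Lambda+\mathbb EY^2/B'$.

**Regret.** Here $h=0$. Lemma 3, (9) and (10) give
$$\rho\le1+2\sqrt\Lambda+\frac{3(1+\Lambda)}{2\sqrt{B'}}+\sqrt{\frac{18F}{B'}}\,(S+\sqrt d\,\rho)+\frac{U_*^{3/2}}{B'}.$$
The coefficient of $\rho$ on the right is at most $1/2$. Therefore
$$\mathbb ER=O\big(FS^2/B'+U_*^3/B'^2+1+\Lambda\big),$$
and (3) completes the proof. ∎

## B Proofs for lower bounds

We use Le Cam's two-point inequality. If two laws $P,P'$ of the learner's transcript are within total variation $1/2$, then every prediction satisfies
$$\mathbb E_P\,\hat y_t^2+\mathbb E_{P'}(\hat y_t-\delta)^2\ge\delta^2/4.\tag{11}$$
Indeed, $v^2+(v-\delta)^2\ge\delta^2/2$ for all $v$, and the two laws share mass at least $1/2$.

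Theorems 2 and 4 use the same random environment. The $i$-th standard basis vector is shown $n_i$ times, and the learner queries it $Q_i$ times. Fix $f\in(0,1/2]$ and numbers $k_i\ge0$ with $\sum_ik_i=B$. Each coordinate with $k_i\ge1/4$ is independently *on* with probability $f$, in which case $\theta_i^*=\delta_i$. All other coordinates are *off* and have $\theta_i^*=0$.

Call $i$ *neglected* if $k_i\ge1/4$ and $\mathbb E[Q_i\mid i\text{ off}]\le8k_i$.

**Lemma 7.** *Suppose that, for every neglected $i$, we have $n_i\delta_i^2=\gamma k_i$, and the transcript laws given "$i$ on" and "$i$ off" are within total variation $1/2$. Then $\mathbb ER\ge f\gamma B/8$.*

*Proof.* Coordinates with $k_i<1/4$ have total $k_i$ at most $d/4\le B/4$. Each coordinate is off with probability at least $1/2$, so $\sum_i\mathbb E[Q_i\mid i\text{ off}]\le2B$. Hence the coordinates with $\mathbb E[Q_i\mid i\text{ off}]>8k_i$ also have total $k_i$ at most $B/4$.

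The neglected coordinates therefore have total $k_i$ at least $B/2$. By (11), each contributes at least $fn_i\delta_i^2/4=f\gamma k_i/4$ to $\mathbb ER$. ∎

### B.1 Proof of Theorem 2

Assume $S>0$. Give domain $u$ its own $d_u$ coordinates, each shown $n_i\ge T_u/(2d_u)$ times. Write $u(i)$ for the domain of coordinate $i$, and set
$$s=\sum_i\eta_{u(i)}\sqrt{n_i}\ge\frac S{\sqrt2},\qquad k_i=\frac{B\eta_{u(i)}\sqrt{n_i}}s,\qquad f=\frac12.$$
For $k_i\ge1/4$, let $\delta_i=\eta_{u(i)}/(4\sqrt{k_i})\le1/2$. Then $n_i\delta_i^2=\gamma k_i$ with $\gamma=s^2/(16B^2)$.

Let $i$ be neglected. By the chain rule and convexity, the Kullback–Leibler divergence of the "off" law from the "on" law is at most $8k_i\delta_i^2/(2\eta_{u(i)}^2)=1/4$. Pinsker's inequality bounds the total variation by $1/2$. Lemma 7 gives $\mathbb ER\ge s^2/(256B)\ge S^2/(512B)$ on average over $\theta^*$, and hence for some $\theta^*$. ∎

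### B.2 Proof of Theorem 4

Let the labels of coordinate $i$ be $\mathrm{Bernoulli}(\theta_i^*)$, so that off coordinates are noiseless. Set
$$n_i=T_i,\qquad k_i=\frac{BT_i^{1/3}}U,\qquad f=\frac1{512a}.$$
For $k_i\ge1/4$, let $\delta_i=1/(16k_i)\le1/4$. Then $n_i\delta_i^2=\gamma k_i$ with $\gamma=(U/B)^3/256$.

Couple the runs with $i$ on and $i$ off so that they agree until a query to coordinate $i$ returns $1$. For neglected $i$, this happens with probability at most $8k_i\delta_i=1/2$. Lemma 7 gives
$$\mathbb ER\ge\frac{fU^3}{2048B^2}.$$

On the other hand,
$$S\le\sum_{i\text{ on}}\sqrt{T_i\delta_i}=\tfrac14(U/B)^{3/2}\sum_{i\text{ on}}k_i.$$
The hypothesis on $a$ says that $k_i\le fB$ for all $i$. So $\mathbb E(\sum_{i\text{ on}}k_i)^2\le f^2B^2+f\sum_ik_i^2\le2f^2B^2$. Therefore
$$\mathbb E\Big[R-a\frac{S^2}B\Big]\ge\Big(\frac f{2048}-\frac{af^2}8\Big)\frac{U^3}{B^2}=\frac{U^3}{2^{21}aB^2}.$$
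Some fixed environment attains at least this average. ∎

### B.3 Proof of Theorem 5

Let $\epsilon=(8B)^{-1/3}\le1/2$ and $\delta=\epsilon^2$. Draw $\theta^*$ uniformly from $\{0,\delta\}$, and mark each round independently with probability $\epsilon$. Marked rounds have labels in $\{-1,1\}$ with mean $\theta^*$. Unmarked rounds have $\mathrm{Bernoulli}(\theta^*)$ labels. Every realization of $\theta^*$ and the marks is a valid environment.

After averaging over the marks, the labels are i.i.d. given $\theta^*$. Their two possible laws on $(-1,0,1)$ are
$$P_0=\big(\tfrac\epsilon2,\,1-\epsilon,\,\tfrac\epsilon2\big),\qquad P_\delta=P_0+\delta\big(-\tfrac\epsilon2,\,-(1-\epsilon),\,1-\tfrac\epsilon2\big).$$
Thus
$$\mathrm{KL}(P_\delta\|P_0)\le\chi^2(P_\delta\|P_0)\le\delta^2\big(\tfrac\epsilon2+1+\tfrac2\epsilon\big)\le3\epsilon^3=\frac3{8B}.$$
With at most $B$ queries, the two transcript laws are within total variation $1/2$. By (11), $\mathbb ER\ge T\epsilon^4/8$.

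Here $\tau_t=1/(t+1)$ and $\sigma_t\le\epsilon+\mathbf 1\{t\text{ marked}\}$. So $S_*$ is bounded by a sum of independent terms with total mean at most $4\epsilon\sqrt T$ and total variance at most $\epsilon\ln(1+T)$. Since $B\le T$, we have $\ln(1+T)\le T^{2/3}\le2\epsilon T$. Hence $\mathbb ES_*^2\le18\epsilon^2T$, which gives
$$\mathbb E\big[B^{1/3}S_*^2/B\big]\le72\epsilon^4T.$$
Also $T/B^{4/3}=16\epsilon^4T$. Therefore
$$\mathbb E\Big[R-\frac1{704}\Big(B^{1/3}\frac{S_*^2}B+\frac T{B^{4/3}}\Big)\Big]\ge0,$$
and some fixed environment satisfies the claimed bound. ∎
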